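# Combs, Spiders, and Stability in Distance Preservation Games with Few Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graphical distance preservation game, agents are placed on distinct vertices of a graph, and each agent pays for deviations from its ideal distances to some of the others. Deligkas et al. (AAMAS 2026) asked whether the existence of an envy-free allocation is fixed-parameter tractable in the number of agents, and which structure of the graph helps. We locate the boundary for all three of their stability notions, on every class of graphs that is closed under topological minors or defined by finitely many forbidden subgraphs. On such a class, envy-freeness and swap stability are fixed-parameter tractable if the class excludes a comb. Jump stability is fixed-parameter tractable if the class excludes both a comb and a spider. All remaining cases are W[1]-hard and NP-complete. In particular, all three problems are hard on caterpillars of maximum degree three.

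## 1 Introduction

Your team is moving into a very long corridor of offices, and you have to hand out the keys. One colleague wants to sit next to her student, the student would prefer to be twenty doors away, and a third person wants to be far from both. You would like an assignment after which nobody asks to move. With a dozen people and thousands of rooms, you may hope that the difficulty depends mostly on the dozen. For a plain corridor, this hope is justified. If the corridor has a side room here and there, we will see that it is not.

Such situations are modeled by the *graphical distance preservation games* of Deligkas, Eiben, Goldsmith, Knop, and Schierreich [8]. There are $k$ agents with ideal distances to one another, and they are allocated to the vertices of an $n$-vertex graph, the *topology*. An allocation may be required to be envy-free, swap stable, or jump stable. None of these is guaranteed to exist, and existence can be decided by brute force in $n^{O(k)}$ time.

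For envy-freeness, [8] gives fixed-parameter algorithms when $k$ is combined with the vertex cover number, neighborhood diversity, modular-width, or diameter of the topology. Their main open problem is whether $k$ alone suffices. They also ask how far tractability extends, naming treewidth and clique-width, and conjecture that jump and swap stability are NP-complete.

### 1.1 Our Contribution

We answer these questions by a classification. It covers every class of topologies that is closed under topological minors, hence every minor-closed class, and every class defined by finitely many forbidden subgraphs. Two families of trees decide the complexity. A *comb* is a path with a pendant vertex attached to each of its vertices. A *spider* consists of many long paths with a common end. With the number of agents as the parameter, the outcome is as follows (Theorem 5).

| The class excludes | Envy-freeness | Swap stability | Jump stability |
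|---|---|---|---|
| a comb and a spider | FPT | FPT | FPT |
| a comb, but no spider | FPT | FPT | W[1]-hard |
| no comb | W[1]-hard | W[1]-hard | W[1]-hard |

On the positive side, we show that a graph without large combs and spiders consists of a part with no long path and a bounded number of long subdivided edges. One algorithm handles all three notions on such graphs (Theorem 1). For envy-freeness and swap stability, a large spider guarantees a solution, so only combs matter (Theorem 2).

Our main technical result is that envy-freeness and swap stability are W[1]-hard and NP-complete on caterpillars of maximum degree three (Theorem 3). Thus, bounded treewidth, pathwidth, or clique-width does not help. The difficulty is that agents compare only occupied vertices, so a few agents can gather in a small region and ignore the rest of the graph. We use three agents to force a particular leaf to be occupied. The absence of envy towards this leaf then expresses linear inequalities on the locations of the others. Only those three agents lie on cycles of the preference graph, whereas acyclic preferences always admit a swap stable allocation [8, Theorem 16].

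Finally, jump stability is W[1]-hard and NP-complete on the same caterpillars and also on subdivided stars (Theorem 4). Theorems 3 and 4 confirm the NP-completeness conjecture.

### 1.2 Related Work

Distance preservation games were introduced on the unit interval by Aziz et al. [2], who proved that jump stability is NP-complete there. In the graphical model, envy-freeness is NP-complete even on paths when the number of agents is unbounded [8]. We borrow two ideas from [8]. One is to find equidistant vertices by Ramsey's theorem. The other is their cyclic three-agent example for swap stability, which we adapt into a gadget. Our jump stability gadget builds on the two-agent pursuit examples of [2, 8].

Related models include seat arrangement [3, 6] and topological distance games [5]. In the latter, individual rationality is W[1]-complete in the number of agents even on paths [9]. There, the input contains an arbitrary decreasing function of the distance, while our preferences consist of at most $k^2$ numbers. For network allocation games with anonymous preferences, envy-freeness is fixed-parameter tractable on all graphs [10].

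Our structural lemma is in the spirit of the star–comb lemma [11]. Graphs with few long subdivided edges are familiar from meta-theorems for the max leaf number [14]. Dichotomies for classes with finitely many forbidden subgraphs are studied systematically in [13].

## 2 The Model

A *distance preservation game* consists of a set $A$ of $k$ agents and a connected graph $G$ on $n\ge k$ vertices. Each agent $a$ has a *relationship set* $M_a\subseteq A\setminus\{a\}$ and a positive integer *ideal distance* $d_a(b)$ for every $b\in M_a$. The *preference graph* has an arc $(a,b)$ whenever $b\in M_a$. An agent with $M_a=\emptyset$ is *indifferent*. An *allocation* is an injection $\pi\colon A\to V(G)$, and

$$\operatorname{cost}(a,\pi)=\sum_{b\in M_a}\bigl|d_a(b)-\operatorname{dist}(\pi(a),\pi(b))\bigr|.$$

**Definition 1.** Agent $a$ *envies* $b$ if exchanging their locations strictly decreases the cost of $a$. An allocation is *envy-free* if nobody envies anybody, and *swap stable* if no two agents envy each other. It is *jump stable* if no agent can strictly decrease its cost by moving to an empty vertex.

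We write EF, SWAP, and JUMP for the three existence problems. All three are in NP.

We identify an agent with its location when $\pi$ is clear. Agent $a$ *likes* $b$ if $d_a(b)=1$ and *avoids* $b$ if $d_a(b)=n$. We drop additive constants, so these terms become $+\operatorname{dist}(a,b)$ and $-\operatorname{dist}(a,b)$.

Given the locations of the others, $F_a(v)$ denotes the sum of the terms of $a$ with distances measured from the vertex $v$. This is the cost of $a$ after a jump to $v$, or after a swap with an agent on $v$ who is not in $M_a$. In a swap with $b\in M_a$, the term of $b$ stays unchanged and the other terms are measured from $\pi(b)$.

The *$t$-comb* is a path on $t$ vertices with one pendant vertex attached to each of them. The *$t$-spider* consists of $t$ paths of length $t$ that share one end and are otherwise disjoint. A graph is *$H$-free* if none of its subgraphs is a subdivision of $H$. A class *excludes a comb* if, for some $t$, all its members are $t$-comb-free, and likewise for spiders.

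**Definition 2.** A class of graphs is *closed* if it is closed under topological minors, or if it consists of all graphs that have no subgraph from a fixed finite set of graphs.

A *caterpillar* is a tree formed by a path, its *spine*, and leaves attached to the spine. It is *$\sigma$-sparse* if its maximum degree is at most three and its vertices of degree three are pairwise at distance at least $\sigma$.

## 3 Tractable Topologies

We start with the structure of graphs that have neither obstruction. Fix a root vertex in a connected graph $G$. The root and the vertices of degree at least three are *branch vertices*. Deleting them leaves a collection of paths, which we call *threads*.

**Lemma 1.** *Let $t\ge2$ and $s=16t^4+3$, and let $G$ be connected, $t$-comb-free, and $t$-spider-free. Then every path in $G$ has at most $s$ branch vertices, and at most $st^s$ threads have $2t$ or more vertices.*

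*Proof.* Let $P$ be a path. Every vertex $z$ has fewer than $2t^2$ neighbors on $P$. Otherwise, one component of $P-z$ contains $t^2$ of them. Starting a segment of $t$ vertices at every $t$-th neighbor then gives a $t$-spider centered at $z$.

Suppose that $P$ has $16t^4$ inner vertices of degree at least three. At each of them, choose an edge that is not on $P$. We obtain at least $8t^4$ distinct edges, and each vertex meets at most $2t^2$ of them. Hence they contain a matching of size $2t^2$.

If $t$ edges of this matching have an end outside $P$, they are the teeth of a subdivided $t$-comb. So at least $t^2$ of them are chords of $P$. Among $t^2$ intervals, there are $t$ that pairwise intersect or $t$ that are pairwise disjoint. We apply this to the intervals of $P$ spanned by the chords.

- In the first case, all left ends precede all right ends. The subpath through the left ends and the $t$ chords form a subdivided $t$-comb.
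- In the second case, shortcut $P$ along the $t$ chords. The left end of each chord has a skipped neighbor, which serves as a tooth.

Both cases are impossible, which proves the first statement.

Now take a spanning tree rooted at the root of $G$. It misses at most one edge of each thread. Thus, each thread with at least $2t$ vertices contains a path of the tree on $t$ vertices. This path runs downwards, since each of its vertices has at most one child. Mark the top vertex of one such path per thread, and let $T'$ be the union of the tree paths from the root to the marked vertices.

A vertex with $t$ children in $T'$ would be the center of a $t$-spider, so there is none. Each root-to-leaf path of $T'$ has at most $s$ branch vertices, and therefore at most $s$ marked vertices. Only branch vertices can have two children. Hence $T'$ has at most $t^s$ leaves and at most $st^s$ marked vertices. ∎

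Our algorithm uses two classical results. First, a first-order sentence $\varphi$ can be evaluated on an $n$-vertex graph of treewidth $w$, with some vertices named, in time $f(w,|\varphi|)\cdot n$ for a computable $f$ [4, 7]. Second, every formula of Presburger arithmetic can be effectively transformed into an equivalent Boolean combination of linear inequalities and congruences with constant moduli [15].

**Theorem 1.** *On topologies that are $t$-comb-free and $t$-spider-free, EF, SWAP, and JUMP are in FPT when parameterized by $k+t$.*

*Proof.* We may assume $t\ge2$. Below, *bounded* means bounded by a computable function of $k+t$.

Call a thread *long* if it has at least $2t$ vertices, and call the ends of long threads *terminals*. Let $H$ arise from $G$ by deleting the inner vertices of all long threads. By Lemma 1, the number of terminals and the length of every path in $H$ are bounded. In particular, all finite distances in $H$ are bounded. So is the treewidth of $H$, as a depth-first search forest shows.

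We guess which agents are located in $H$, and the long thread of every other agent. Let $\bar z$ list the terminals and the locations of the agents in $H$. The *type* of $\bar z$ consists of

- the matrix of $H$-distances between the entries of $\bar z$, and
- the set of vectors $(\operatorname{dist}_H(v,z))_{z\in\bar z}$ over all $v\in V(H)$.

Infinite distances are allowed. The number of possible types is bounded. Whether a given type is realized is a first-order property of $H$ of bounded length, so we can list all realized types in FPT time.

Fix a realized type, and describe each agent inside a long thread by an integer offset. A shortest path of $G$ consists of pieces of long threads and of shortest paths of $H$, joined at terminals. Hence the distance between two agents is the minimum of boundedly many linear expressions in the offsets and thread lengths, and these expressions are determined by the type.

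The same holds for the distance between an agent and a jump target. Here a target in $H$ is described by its vector, and a target inside a long thread by an offset. A target is empty exactly if its distance to every agent is positive.

Minima and absolute values are definable in Presburger arithmetic. Therefore, the statement that some offsets yield an injective and stable allocation is a Presburger formula of bounded length. Its free variables are the thread lengths and the ideal distances. We eliminate its quantifiers in bounded time, and evaluate the result on the actual numbers. We accept if this succeeds for some guess and some realized type. ∎

For the two notions based on swaps, spiders are harmless.

**Theorem 2.** *On $t$-comb-free topologies, EF and SWAP are in FPT when parameterized by $k+t$.*

*Proof.* Every graph on $4^k$ vertices has a clique or an independent set of size $k$ [12]. So if some vertex has at least $4^k$ neighbors, then $k$ of them are pairwise at distance one or pairwise at distance two. As observed in [8], any allocation to equidistant vertices is envy-free, and thus swap stable.

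Otherwise, the topology is both $t'$-comb-free and $t'$-spider-free for $t'=\max(t,4^k)$, and Theorem 1 applies. ∎

## 4 Envy-Freeness and Swap Stability

All our reductions start from the following problem, which we call LIST SUMS. We are given variables $x_1,\dots,x_m$ with nonempty lists $S_i\subseteq\{0,\dots,N\}$, where $N$ is written in unary. We are also given equations $x_i+x_j=x_l+x_r$, each on four distinct variables. The task is to decide whether values from the lists satisfy all equations. Its hardness follows by a standard encoding of edges as two-digit numbers (compare [1]).

**Lemma 2.** *LIST SUMS is NP-hard, and W[1]-hard when parameterized by the number of variables and equations.*

*Proof.* We reduce from finding a $\kappa$-clique in a graph with vertices $0,\dots,\nu-1$ and at least one edge. For $1\le i\le\kappa$, the variable $\alpha_i$ ranges over the vertices $v$, and $\beta_i$ over the numbers $\nu v$. The variable $\gamma_{ii}$ ranges over the numbers $v+\nu v$. For $i<j$, the variable $\gamma_{ij}$ ranges over the numbers $v+\nu v'$ with $v,v'$ adjacent. One more variable $\zeta$ has the list $\{0\}$.

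The equations are $\alpha_i+\beta_j=\gamma_{ij}+\zeta$ for all $i\le j$. Since base-$\nu$ digits are unique, they say exactly that $\beta_i=\nu\alpha_i$ for all $i$ and that the vertices $\alpha_i$ form a clique. ∎

We may multiply all lists by a common factor, and we may increase $N$, without changing the answer.

**Theorem 3.** *For every fixed $\sigma$, EF and SWAP are NP-complete and W[1]-hard parameterized by $k$ on $\sigma$-sparse caterpillars. This holds even if every relationship set has at most six agents and only three agents lie on directed cycles of the preference graph.*

*Proof.* From an instance of LIST SUMS, we construct two games $\Gamma_{\rm EF}$ and $\Gamma_{\rm swap}$. They have the same topology and share most of their agents. The number $k$ of agents will depend only on the numbers of variables and equations, and linearly so. We may therefore assume that $N\ge2k$, and that $N$ and all list entries are multiples of $\sigma$. Set

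$$E=4mN,\qquad B=100E,\qquad C=10B,\qquad b_i=C-3iN .$$

**The topology.** The spine is $v_0,\dots,v_{50B}$. We attach a leaf $v_0'$ to $v_1$. For every $i$ and every $s\in S_i$, we attach a leaf, called a *tooth*, to $v_{y-1}$, where $y=C+b_i+s$. This caterpillar is $\sigma$-sparse and has polynomial size. All teeth are attached between $v_{19B}$ and $v_{20B}$.

The *height* $h(v)$ is the distance of $v$ from $v_0$, except that $h(v_0')=0$. For $1\le j\le19B$ and every vertex $v$, we have $\operatorname{dist}(v,v_j)=|h(v)-j|$.

**Anchors and tests.** There are three *judges* $g_1,g_2,g_3$, indexed modulo three, and an agent $u$. Their preferences are given below. There are also indifferent *anchors* $o$, $q$, and $p_i^-,p_i,p_i^+$ for every variable $x_i$. The value of $x_i$ will be $h(p_i)-b_i$. We use three kinds of agents called *tests*.

- A *lower test* $L(p,d)$ likes $u$ and wants $p$ at distance $d$.
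- An *upper test* $U(z,I,J,d)$, where $|I|=|J|+1$, wants $z$ at distance $d$, avoids the anchors in $I$, and likes those in $J$.
- A *marker* for $x_i$ wants $p_i^-$ at distance $C+1$ and $p_i^+$ at distance $C-1$, likes $p_i$, and avoids $q$.

Let $\delta=3$ in $\Gamma_{\rm EF}$ and $\delta=2$ in $\Gamma_{\rm swap}$. The games contain the following tests.

1. $U(u,\{o\},\emptyset,9B)$ and $L(o,3B)$.
2. $U(o,\{q\},\emptyset,C)$ and $L(q,C-\delta)$.
3. $U(o,\{p\},\emptyset,b_i+N+1)$ and $L(p,b_i-N)$ for all $i$ and all $p\in\{p_i^-,p_i,p_i^+\}$.
4. Two upper tests for each *height equation*, defined next.
5. Two markers for each variable.

The height equations are $h(p_i^+)-h(p_i)=1$ and $h(p_i)-h(p_i^-)=1$ for every $i$, together with

$$h(p_i)+h(p_j)-h(p_l)-h(p_r)=b_i+b_j-b_l-b_r$$

for every input equation $x_i+x_j=x_l+x_r$. Each has the form $\sum_{p\in X}h(p)-\sum_{p\in X'}h(p)=c$. Its tests are $U(o,X\cup\{q\},X',C+c)$ and $U(o,X'\cup\{q\},X,C-c)$. Note that every upper test with $z=o$ has $|I|\le3$ and $|d-C|\le2E$.

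**The remaining agents.** In $\Gamma_{\rm EF}$, judge $g_i$ wants $g_{i+1}$ at distance two, and $u$ likes all judges. There are five *scouts*, and the $j$-th of them wants $g_1$ at distance $40B+j$.

In $\Gamma_{\rm swap}$, judge $g_i$ likes $g_{i+1}$ and avoids $g_{i-1}$, and $u$ wants all judges at distance two. There are two further indifferent agents $r,r'$. For each judge $g$, there are three groups of 63 *probes*, all of whom like $g$. Their other preferences are as follows.

- The first group likes $r$ and $r'$.
- The second group likes $r'$ and wants $r$ at distance $40B$.
- The third group likes $r$ and wants $r'$ at distance $40B$.

Both directions of the proof use the following computation.

**Claim 1.** *Suppose that $o$ has height $O\in[3B,9B]$ and that all other anchors have heights in $[C-E,C]$. Let $v$ be a vertex of height $h$.*

*(a) For a test $U(o,I,J,d)$, put $\ell=\sum_{p\in I}h(p)-\sum_{p\in J}h(p)$. Then $F(v)-F(v_0)$ is positive if $1\le h\le C$. If $h\ge C$, it equals $2(\ell-d)+2\max(0,O+d-h)$.*

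*(b) Suppose also that $h(q)=C$, $h(p_i)=P$, and $h(p_i^\pm)=P\pm1$. For a marker for $x_i$, the difference $F(v)-F(v_0)$ equals $2h$ if $h\le P-1$. It is at least $19B$ if $P-1\le h\le C$, and it equals $2|h-P-C|$ if $h\ge C$.*

*Proof.* (a) We have $F(v_0)=d-O-\ell$. For $h\le C$, the term of $o$ exceeds its value at $v_0$ by $O-|h-O|$. The other terms together exceed theirs by exactly $h$ if $h\le C-E$, and by at least $h-6E$ otherwise. The total is $2\min(h,O)$ in the first case and at least $2O-6E$ in the second. For $h\ge C$, we have $F(v)=|h-O-d|+\ell-h$, which gives the formula.

(b) Here $P\le C-2$, since $p_i^+$ and $q$ occupy different vertices. Adding the four terms gives $C-P+2h$ for $h\le P-1$, and $C-P+2|h-P-C|$ for $h\ge C$. In between, all four anchors are within distance $E$ of $v$. Hence $F(v)\ge2C-3E$, while $F(v_0)\le E$. ◀

**From a solution to stable allocations.** Let $(s_i)$ solve the instance. We allocate as follows.

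- The agents $g_1,g_2,g_3,u$ go to $v_0,v_2,v_0',v_1$, respectively.
- The anchors $o,q,p_i,p_i^\pm$ go to the spine at heights $4B$, $C$, $b_i+s_i$, and $b_i+s_i\pm1$.
- The test $L(q,C-\delta)$ goes to $v_3$, and the other lower tests go to $v_4,v_5,\dots$
- The upper test with $z=u$ goes to $v_{12B}$, and the other upper tests go to $v_{17B},v_{17B+1},\dots$
- The markers for $x_i$ go to the two vertices of height $C+b_i+s_i$.

We show that no test envies anybody, leaving aside the test on $v_3$ when $\delta=2$. It suffices to check that each test minimizes its function $F$ over all vertices and does not envy a member of its relationship set.

A lower test $L(p,d)$ sits at a height of at most $h(p)-d$. Its cost is $h(p)-1-d$, which is minimal by the triangle inequality. A swap with $u$ increases the term of $p$, and a swap with $p$ increases the term of $u$.

For the test on $v_{12B}$, we have $F(v)=\bigl||h(v)-1|-9B\bigr|-|h(v)-4B|\ge-5B-1$, with equality at its location. A swap with $u$ brings it closer to $o$, whom it avoids. A swap with $o$ raises the term of $u$ from $3B-1$ to $5B+1$.

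Every other upper test has $\ell\le d$ and sits at a height $h\ge O+d$. So it minimizes $F$ by Claim 1(a). A swap with $o$ raises the sum of the other terms from $\ell-h$ to $4B-\ell$, because $2\ell<21B$.

Now let such a test swap with $p\in I\cup J$. The term of $o$ rises from at most $3B+3E$ to at least $4B-2E$. The anchors in $(I\cup J)\setminus\{p\}$ form at most two pairs of a liked and an avoided anchor, with two avoided anchors left over if $p\in J$. Each pair contributes between $-E$ and $E$ at every vertex, and the leftover anchors only get closer. Thus the cost rises by at least $B-9E>0$.

A marker minimizes $F$ by Claim 1(b). At each of its anchors, $F$ is larger by at least $19B$. Keeping the term of that anchor unchanged alters this by at most the distance of the swap, which is below $11B$. So markers are not envious either.

In $\Gamma_{\rm EF}$, we put the $j$-th scout on $v_{40B+j}$. The judges, the scouts, and $u$ then attain all their ideal distances, so the allocation is envy-free.

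In $\Gamma_{\rm swap}$, we put $r,r'$ on $v_{45B},v_{45B+1}$ and the probes on $v_{5B},v_{5B-1},\dots$ We let probes who envy each other swap for as long as possible. This terminates, since no probe cares about another probe. We check that no two agents envy each other.

- Swaps between judges, or between a judge and $u$, do not change the cost of a judge who takes part. Neither $g_2$ nor $g_3$ gains at a height of three or more.
- Agent $u$ has cost $3$. At a height $h\ge3$, its cost would be $2(h-2)+|h-4|\ge3$.
- The test on $v_3$ has $F(v_3)=F(v_0)=3$, and $F(v)\ge3$ whenever $h(v)\ge3$. So it envies neither $g_1$ nor any test or probe.
- If a probe at height $h$ swaps with $g_1$, its judge term falls by at most $h$, and each of its other two terms rises by $h$.

All agents not covered by these cases envy nobody. Hence the allocation is swap stable.

**From stable allocations to a solution.** Consider an envy-free allocation of $\Gamma_{\rm EF}$ or a swap stable allocation of $\Gamma_{\rm swap}$.

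**Claim 2.** *The judges occupy the three neighbors of one vertex.*

*Proof.* Let $D_i=\operatorname{dist}(g_i,g_{i+1})$. In $\Gamma_{\rm EF}$, judge $g_i$ does not envy $g_{i+2}$, so $|D_i-2|\le|D_{i+1}-2|$. These three numbers are therefore equal. They are not equal to one, since $D_1+D_2+D_3$ is even in a tree. Hence $D_1=D_2=D_3$.

In $\Gamma_{\rm swap}$, the judges $g_{i-1}$ and $g_{i+1}$ envy each other if $D_{i-1}>D_i$. So again $D_1=D_2=D_3$.

Three equidistant vertices of a tree lie at the same distance from a common vertex, in three different branches. In our caterpillar, one of these branches is a single leaf, so that distance is one. ◀

We call this common neighbor the *center*.

**Claim 3.** *The center is $v_1$, and it is occupied by $u$. Moreover, there is a judge of height zero whom no test envies.*

*Proof.* If the center is not $v_1$, then all vertices are within distance $32B$ of it.

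Suppose this happens in $\Gamma_{\rm EF}$. Every scout then wants to be as far from $g_1$ as possible, so by envy-freeness all five are at the same distance from $g_1$. But at most four vertices are at any given distance from a vertex. Hence the center is $v_1$. If $u$ were elsewhere, it would envy the judge on $v_2$, since that swap brings it closer to the other two judges. The last statement is immediate.

Now consider $\Gamma_{\rm swap}$. Suppose that an agent other than a judge lies in the branch at the center that contains $g_{i+1}$. Swapping with it lowers the cost of $g_i$ from $0$ to $-2$. Consequently,

$$\text{no such agent envies } g_i. \tag{1}$$

Choose $j$ such that $g_{j+1}$ is on a leaf. By (1), every probe that is not on the center fails to envy some judge other than $g_j$.

Let $\xi(v)$ be the index of the spine vertex nearest to $v$, minus the index of the center. Put $R=\xi(r)$ and $R'=\xi(r')$. For the first two groups of probes of $g_j$, the value $F(v)$ differs by at most $6$ from $\Phi(\xi(v))$, where, respectively,

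$$\Phi(\xi)=|\xi|+|\xi-R'|+|\xi-R|
\qquad\text{and}\qquad
\Phi(\xi)=|\xi|+|\xi-R'|+\bigl||\xi-R|-40B\bigr| .$$

The third group is symmetric to the second.

No group satisfies $\Phi(\xi)\ge\Phi(0)+|\xi|$ for all $\xi$. Indeed, at most 62 vertices have $|\xi|\le15$, so some probe of such a group would have $|\xi|\ge16$ and cost at least $\Phi(0)+10$. After a swap with either judge other than $g_j$, its cost would be at most $\Phi(0)+9$. It would envy both, a contradiction.

The first group has this forbidden property if $RR'\le0$. Thus $R$ and $R'$ have the same sign. After reflecting $\xi$ and exchanging the roles of $r$ and $r'$ if necessary, we have $0<R'\le R$.

If $R\le40B$, the second group has the forbidden property. Its function grows at rate one on $[0,R']$. Outside this interval, the first two terms grow at total rate two, and the last falls at rate at most one. Hence $R>40B$, and the center is $v_1$.

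Let $g_{i+1}$ be the judge on $v_2$. Then $g_i$ has height zero, and by (1) no agent of height at least three envies it. At a height $h\ge3$, agent $u$ would be at distances $h$ and $h-2$ from the other two judges. A swap with $g_i$ would make both distances ideal. So $u$ is on $v_1$, and all tests have height at least three. ◀

By Claim 3, all anchors and tests have height at least three. Every test sits on a vertex $v$ with $F(v)\le F(v_0)$. In $\Gamma_{\rm EF}$, it also satisfies $F(v)\le F(v_2)$.

**Claim 4.** *A test $L(p,d)$ forces $h(p)\ge d+\delta$. A test $U(z,\{p\},\emptyset,d)$ forces $h(p)\le d$, provided that $1\le h(z)\le d$.*

*Proof.* Write $P=h(p)$, and let the test sit on $v$, at height $h\ge3$.

For the lower test, the route through $v_3$ gives $\operatorname{dist}(v,p)\le h+P-6$. Hence $F(v)\ge d-P+5$. If $P\le d+1$, this exceeds $F(v_0)=1+|P-d|$. If $P=d+2$, it exceeds $F(v_2)=1$.

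For the upper test, write $O=h(z)$ and suppose $P>d$. Then $F(v_0)=d-O-P$. If $h\le d+1$, then

$$F(v)\ge d-|h-O|-(P-h)=F(v_0)+2\min(h,O).$$

If $h>d+1$, the route through $v_{d+1}$ gives

$$F(v)\ge(h-O-d)-(h+P-2d-2)=F(v_0)+2 .$$

Both contradict $F(v)\le F(v_0)$. ◀

We apply Claim 4 to items 1, 2, and 3 in this order. It gives $3B<h(o)\le9B$ and $h(q)=C$, and it puts the three anchors of $x_i$ at heights in $(b_i-N,\,b_i+N+1]$.

Claim 1(a) now applies, and shows that $\ell\le d$ for every test in item 4. So all height equations hold. By Claim 1(b), both markers for $x_i$ then sit at height $C+h(p_i)$. One of them is on a tooth, so $h(p_i)=b_j+s$ for some $j$ and some $s\in S_j$. The bounds on $h(p_i)$ force $j=i$. Thus the values $h(p_i)-b_i$ belong to the lists and satisfy all input equations. ∎

## 5 Jump Stability

When agents can jump, every agent is close to a best response. This makes locations easier to control. It also lets agents measure the legs of a spider, which yields a second source of hardness.

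**Theorem 4.** *For every fixed $\sigma$, JUMP is NP-complete and W[1]-hard parameterized by $k$, both on $\sigma$-sparse caterpillars and on subdivided stars. This holds even if every relationship set has at most seven agents.*

*Proof.* We reduce from LIST SUMS. Again, $k$ will be linear in the number of variables and equations and independent of the lists. We assume that $N$ and all list entries are multiples of $K=20\sigma k$, and that $N\ge kK$. Set

$$Z=3mN,\qquad L=10^4Z,\qquad b_i=5Z+2iN,$$

$$Y=\{b_i+s: 1\le i\le m,\ s\in S_i\}\ \cup\ \{5Z+jK:0\le j<k\}\ \subseteq[5Z,6Z].$$

**The topologies.** Both contain a path $v_{-L},\dots,v_L$, called the *ruler*. For the caterpillar, we attach a tooth to $v_y$ and to $v_{-y}$ for every $y\in Y$. For the subdivided star, we attach to $v_0$ a *leg* of length $9Z-y\in[3Z,4Z]$ for every $y\in Y$.

The *depth* of a vertex is its distance from $v_0$. Its *coordinate* is the index of the nearest ruler vertex.

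**The agents.** Two *poles* $u,r$ avoid each other. The anchors $q^+$ and $q^-$ want $r$ at distances $L-100Z$ and $L+100Z$, respectively. Each variable $x_i$ has an anchor $p_i$, whose preferences depend on the topology.

- In the caterpillar, $p_i$ wants both poles at distance $L+7Z$.
- In the star, there are two helpers. Helper $a_i$ wants both poles at distance $L+Z$. Helper $a_i'$ likes $a_i$ and avoids both poles. The anchor $p_i$ wants $a_i'$ at distance $9Z$.

Write $P_i$ and $Q^\pm$ for the coordinates of the anchors. For every $i$, we want to enforce

$$P_i-Q^-\ge100Z+b_i\qquad\text{and}\qquad Q^+-P_i\ge100Z-b_i-N .$$

For every equation $x_i+x_j=x_l+x_r$, we also want

$$Q^+-Q^-+P_i+P_j-P_l-P_r\ge200Z+b_i+b_j-b_l-b_r,$$

and the same inequality with the two sides of the equation exchanged.

Each inequality has the form $\ell\ge c$. Here $\ell$ is the sum of the coordinates of a set $I$ of anchors minus that of a set $J$, and $|I|=|J|\le3$. Put $\theta=c-2k\in[90Z,210Z]$. For each inequality, we add a *test* $t$ and a *follower* $w$. The test likes the anchors in $I$, avoids those in $J$, and avoids $w$. The follower wants $t$ at distance $L-\theta$.

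We record two facts about $F_t$. If all anchors have depth at most $101Z$, then pairing $I$ with $J$ gives

$$|F_t(v)+\operatorname{dist}(v,w)|\le606Z\quad\text{for every vertex } v. \tag{2}$$

If, in addition, $w$ has depth at most $1213Z$ and coordinate $W$, then there is a constant $c_0$ such that

$$F_t(v_x)=c_0-x-(\ell-W),\qquad F_t(v_{-x})=c_0-x+(\ell-W)\qquad\text{for } x\ge1213Z. \tag{3}$$

**From a solution to a stable allocation.** Let $(s_i)$ be a solution, and let $y_i=b_i+s_i$. We put $u,r$ on $v_{-L},v_L$ and $q^\pm$ on $v_{\pm100Z}$. In the caterpillar, $p_i$ takes the tooth at $v_{y_i}$. In the star, $p_i$ takes $v_{y_i}$, and its helpers use the leg of length $9Z-y_i$, with $a_i$ at depth $Z$ and $a_i'$ at the end.

Each of these agents minimizes its cost over all vertices. Only two cases need a check. In the caterpillar, $p_i$ pays $14Z-2$ on every tooth and at least $14Z$ on the ruler. In the star, $a_i'$ pays at most $-2L-4Z$ at the end of its leg, more elsewhere on that leg, and at least $-2L-3Z$ off it.

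We put the tests on $v_{L-1},v_{L-2},\dots$ The followers then choose best empty vertices one after another, so none of them wants to jump at the end. Each follower misses its ideal distance by less than $k$. It is therefore on the ruler, at a coordinate $W$ with $0<W\le\theta+k\le\ell-k$.

By (3), a test cannot gain at any depth of at least $1213Z$. The negative half is worse, and all vertices beyond the test on the positive half are occupied. By (2), it would pay at least $-2030Z$ at a smaller depth, while it now pays less than $-9000Z$. Hence the allocation is jump stable.

**From a stable allocation to a solution.** Consider a jump stable allocation. Among any $k$ vertices, one is not occupied by an agent other than $a$. So the cost of $a$ is at most the largest value of $F_a$ on these vertices, and we use this repeatedly. In particular, an agent with a single ideal distance $d\ge k$ misses it by less than $k$, provided that some vertex is at distance $d$ from its target. Note also that every vertex $v$ is at distance $\operatorname{depth}(v)+L$ from some end of the ruler.

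Applied to the poles, these facts show that $\operatorname{dist}(u,r)$ exceeds the depth of either pole by more than $L-k$. Hence both poles have depth above $L-k$, on opposite halves of the ruler. Both topologies are symmetric, so we may assume that $r$ is on the positive half. Then $q^\pm$ is on the ruler, with $|Q^\pm\mp100Z|\le2k$.

**Claim 5.** *Each $p_i$ is on the ruler or on a tooth, and $|P_i|$ is within $2k$ of an element of $Y$.*

*Proof.* In the caterpillar, $p_i$ pays $2(L+7Z)-\operatorname{dist}(u,r)-2$ on every tooth. It pays at least two more on the ruler between the poles, and at least $L$ beyond a pole. There are at least $k$ teeth, so $p_i$ is on a tooth.

In the star, the cost of $a_i$ at depth $x$ of a leg is within $2k$ of $2|x-Z|$. On the ruler, it is at least $Z$. So $a_i$ pays at most $4k$, and sits on a leg at a depth $D$ with $|D-Z|\le3k$.

Consider the cost of $a_i'$ plus $\operatorname{dist}(u,r)$. At depth $x$ of the leg of $a_i$, it equals $|x-D|-2x$. This decreases strictly in $x$, and is at most $-4Z+4k$ on the last $k$ vertices. On another leg, it equals $D-x\ge-3Z-3k$. On the ruler, it is at least $-2k$.

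Hence $a_i'$ is on one of the last $k$ vertices of the leg of $a_i$. Let this leg have length $9Z-y$. All vertices of legs are within distance $8Z$ of $a_i'$. So $p_i$ is on the ruler, at a depth within $2k$ of $y$. ◀

In particular, all anchors have depth at most $101Z$, and $\ell>0$ for every inequality.

**Claim 6.** *Every inequality satisfies $\ell\ge c-5k$.*

*Proof.* Let $t$ and $w$ be its test and follower. We compare the location of $t$ with the last $k$ vertices at an end of the ruler farthest from $w$. By (2),

$$\operatorname{dist}(t,w)\ge\operatorname{depth}(w)+L-1213Z .$$

Thus $t$ has depth at least $L-1213Z$. Since $\operatorname{dist}(t,w)$ is within $k$ of $L-\theta$, the depth of $w$ is at most $1213Z$.

Now (3) applies, and shows that $t$ has depth above $L-k$. Consequently, $w$ is on the same half of the ruler as $t$, and $|W|$ is within $2k$ of $\theta$.

Finally, compare the location of $t$ with the last $k$ vertices at the opposite end. If $t$ is on the negative half, (3) gives $\ell\le W+k<0$, which is impossible. So $t$ is on the positive half, and $\ell\ge W-k\ge\theta-3k=c-5k$. ◀

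Round each $P_i$ to the nearest element of $Y\cup(-Y)$, and round $Q^\pm$ to $\pm100Z$. This changes each $\ell$ by at most $12k$. Afterwards $\ell\ge c-17k$, and both $\ell$ and $c$ are multiples of $K>17k$. So all inequalities hold exactly for the rounded coordinates.

The two inequalities for $x_i$ give $P_i\in Y\cap[b_i,b_i+N]$, that is, $P_i-b_i\in S_i$. The others show that these values satisfy all equations. ∎

## 6 The Dichotomy

It remains to show that a closed class which escapes our algorithms contains our hard instances.

**Theorem 5.** *Let $\mathcal C$ be a closed class. Restrict the topologies to the connected members of $\mathcal C$, and parameterize by the number of agents.*

1. *If $\mathcal C$ excludes a comb, then EF and SWAP are in FPT. Otherwise, both are W[1]-hard and NP-complete.*
2. *If $\mathcal C$ excludes a comb and a spider, then JUMP is in FPT. Otherwise, it is W[1]-hard and NP-complete.*

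*Proof.* The algorithms are given by Theorems 1 and 2.

Every closed class is closed under subgraphs. So if $\mathcal C$ excludes no spider, it contains all subdivided stars, and Theorem 4 applies.

Suppose that $\mathcal C$ excludes no comb. By Theorems 3 and 4, it suffices to show that $\mathcal C$ contains all $\sigma$-sparse caterpillars for some $\sigma$. If $\mathcal C$ is closed under topological minors, it contains all combs, and hence all caterpillars of maximum degree three.

Otherwise, let $\sigma$ be the largest number of vertices of a forbidden subgraph. Suppose that a $\sigma$-sparse caterpillar contains a forbidden subgraph $H$. Each component of $H$ has at most one vertex of degree three, so it is a path with at most one extra leaf attached. Such a component is a subgraph of every subdivision of the $(2\sigma+1)$-comb. Thus $H$ is a subgraph of every subdivision of the $\sigma(2\sigma+1)$-comb. Then $\mathcal C$ excludes this comb, a contradiction. ∎

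The results also settle several structural parameterizations.

**Corollary 1.** *EF, SWAP, and JUMP are in FPT when $k$ is combined with the treedepth or the max leaf number of the topology. All three are W[1]-hard in $k$ at pathwidth one. If $d$ is the number of vertex deletions needed to obtain disjoint paths, then EF and SWAP are in FPT for $k+d$, while JUMP is W[1]-hard in $k$ for $d=1$.*

*Proof.* Large combs and spiders have long paths and many leaves, so bounded treedepth or max leaf number excludes both. Caterpillars have pathwidth one, and subdivided stars have $d\le1$. A subdivided $t$-comb has $t-2$ vertices of degree three, and deleting a vertex destroys at most four of them. Hence the topology is $(4d+3)$-comb-free. Now apply Theorems 1–4. ∎

## 7 Discussion

On closed classes, and assuming FPT ≠ W[1], combs are the only obstruction to fixed-parameter tractability for envy-freeness and swap stability. Spiders are the only additional one for jump stability. We close with three directions that our results leave open.

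**Dense topologies.** Closed classes are closed under edge deletion, so Theorem 5 does not subsume the algorithms of [8] for bounded diameter or modular-width. Which classes with finitely many forbidden induced subgraphs are tractable?

**The exponent.** Our reductions turn a search for a $\kappa$-clique into a game with $O(\kappa^2)$ agents. Can the brute-force exponent $O(k)$ be improved on trees?

**Other objectives and preferences.** We do not classify social welfare maximization. We also do not address the question from [8] of whether stable allocations exist on paths under "at most" or "at least" distances.
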